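\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}_{\F}(\tau)}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Proof of the Fast Rate for Locally Private KL-Regularized RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Thareja, Vepakomma and Orabona showed that pessimistic maximum likelihood learns a KL-regularized policy from $n$ locally private preference labels at rate $1/n$ under single-policy concentrability. We give a self-contained proof of about one page. Its only probabilistic step is Markov's inequality with a union bound. The proof also finds the correct dependence on the reward range $B$ and the privacy level $\epsilon$. It yields the published bound, with its factor $e^B$, whenever $B\le\epsilon+O(1)$. Outside this range we show that no algorithm attains that factor, and that our replacement $e^B+e^{2B-\epsilon}$ is optimal. The two lemmas behind the proof also give the companion lower bound and, with small adjustments to its statement, the logarithmic online regret bound.
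\end{abstract}

\section{INTRODUCTION}

Reinforcement learning from human feedback (RLHF) with KL regularization looks for a policy that earns high reward without moving far from a reference policy $\piref$. For a reward $r$, a prompt distribution $d_0$ and an inverse temperature $\beta>0$, the objective is
\[
J_r(\pi):=\E_\pi\Big[r(s,a)-\beta^{-1}\log\frac{\pi(a\mid s)}{\piref(a\mid s)}\Big],
\]
where $\E_\pi$ averages over $s\sim d_0$ and $a\sim\pi(\cdot\mid s)$. If $r^*$ is the true reward and $\pi^*$ maximizes $J_{r^*}$, a policy is judged by
\[
\Sub(\pi):=J_{r^*}(\pi^*)-J_{r^*}(\pi).
\]

Wu et al.~\cite{wu} study this problem under $\epsilon$-local differential privacy ($\epsilon$-LDP), where each preference label is reported truthfully only with probability $\alpha=e^\epsilon/(e^\epsilon+1)$. Their main result \cite[Theorem 4.2]{wu} concerns an offline algorithm, PPKL-RLHF, and rewards in $[0,B]$. It states that, with probability at least $1-\delta$,
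\begin{equation}\label{eq:source}
\Sub(\hat\pi)=O\left(\beta D_{\pi^*}^2\,\frac{e^B}{(2\alpha-1)^2}\left(\frac{\log(\N/\delta)}{n}+\tau\right)\right).
\end{equation}
Here $D_{\pi^*}^2$ is a single-policy concentrability coefficient and $\N$ is a covering number of the reward class.

Their proof bounds the in-sample error by a martingale inequality, converts it to a population error by Freedman's inequality, and passes through a net at both stages. It then imports a bound on the policy error from \cite{zhao-off}. This raises a question:

\medskip
\textit{Can the theorem be proved from first principles, without any of this machinery?}
\medskip

It can. Our contributions are the following.
\begin{itemize}
\item We prove the offline upper bound (Theorem~\ref{thm:upper}) for the same algorithm, for infinite reward classes, for every $\tau$, and with explicit constants. The whole proof consists of Appendices~\ref{app:lemmas} and~\ref{app:upper}.
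\item We settle the dependence on $B$. The bound \eqref{eq:source} holds with an absolute constant when $B-\epsilon$ is bounded above (Corollary~\ref{cor:source}). It fails for every algorithm as $B-\epsilon\to\infty$, and the factor in Theorem~\ref{thm:upper} is the best possible (Corollary~\ref{cor:lower}).
\item As by-products, we recover the lower bound of \cite{wu} and a slightly amended form of their online regret bound (Theorem~\ref{thm:online}). Neither is needed for the main proof.
\end{itemize}

\section{RELATED WORK}

\noindent\textbf{Non-private KL-regularized learning.}
Zhao et al.~\cite{zhao-off} obtained the offline $1/n$ rate under single-policy concentrability. They interpolate between the true and the pessimistic reward, apply the mean value theorem, and remove the intermediate policy with a third-moment inequality. We compare the two Gibbs policies pointwise instead. This comparison appears in the analysis of tabular Q-learning by Hao, Jiang and Qiu~\cite{hao}, and we claim no priority for it. A convex-analytic route for forward KL is given in \cite{zhao-fwd}. The transition between the $1/n$ and $1/\sqrt n$ rates for tabular bandits is determined in \cite{ji}. Logarithmic regret through optimism is due to \cite{zhao-on}.

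\medskip
\noindent\textbf{Locally private RLHF.}
The only earlier proof of the theorem that we know is the one in \cite{wu}. The closest later tool is due to Weng, He and Zhou~\cite{weng}, who bound the expected squared total variation error of the private maximum likelihood estimator (MLE) for finite classes and adaptively collected data. Passing from total variation to rewards costs $e^{2B}$ at every privacy level. That route therefore does not give \eqref{eq:source}, even without privacy.

\medskip
\noindent\textbf{Likelihood ratios and affinity.}
Applying Markov's inequality to the square root of a likelihood ratio, over a cover of the distant alternatives, is classical; see Wong and Shen~\cite{wong}. So is writing the Hellinger affinity as a cosine \cite{bhat}. What we add is that these devices, together with the pointwise comparison, prove the entire theorem and give the sharp factor. Our lower bound uses the hypercube instance of \cite{zhao-off,wu} and Assouad's averaging argument \cite{assouad}.

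\section{PRELIMINARY}

We use the model of \cite{wu}. To avoid measurability remarks, the prompt space $\mathcal S$ and the action space $\mathcal A$ are countable, as in \cite{zhao-off}. We discard pairs with $d_0(s)\piref(a\mid s)=0$.

\subsection{KL-regularized RLHF}

The Gibbs policy of a reward $r$ is $\pi_r(a\mid s):=\piref(a\mid s)e^{\beta r(s,a)}/Z_r(s)$, where $Z_r(s)$ normalizes. It does not change when a function of $s$ is added to $r$. Substituting $\beta r=\log(\pi_r/\piref)+\log Z_r$ into $J_r$ gives
\begin{equation}\label{eq:gibbs}
J_r(\pi_r)-J_r(\pi)=\beta^{-1}\,\E_{s\sim d_0}\KL\big(\pi(\cdot\mid s)\,\|\,\pi_r(\cdot\mid s)\big)\ge0 .
\end{equation}
In particular $\pi^*=\pi_{r^*}$. Write $\sigma(x):=1/(1+e^{-x})$ and $\Delta_r(s,a^1,a^2):=r(s,a^1)-r(s,a^2)$.

\begin{assumption}[Realizable Bradley--Terry model]\label{ass}
The reward $r^*$ belongs to a known class $\F$ of functions $\mathcal S\times\mathcal A\to[0,B]$. A query $X=(s,a^1,a^2)$ receives the label $y\in\{-1,1\}$ with probability $\sigma(y\Delta_{r^*}(X))$.
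\end{assumption}

Offline, the $n$ labeled queries are i.i.d., with $s\sim d_0$ and with $a^1,a^2$ drawn independently from $\piref(\cdot\mid s)$. Hence, for bounded $f$,
\begin{equation}\label{eq:V}
V(f):=\E_{s\sim d_0}\operatorname{Var}_{a\sim\piref(\cdot\mid s)}f(s,a)=\tfrac12\,\E\big[\Delta_f(X)^2\big].
\end{equation}

\begin{definition}[Single-policy concentrability]\label{def:D}
Let $D:\mathcal S\times\mathcal A\to[0,\infty)$ have the following property: for all $r,r'\in\F$ there is a bias $b:\mathcal S\to[-B,B]$ with
\begin{equation}\label{eq:D}
|r(s,a)-r'(s,a)-b(s)|\le D(s,a)\sqrt{V(r-r')}\qquad\text{for all }(s,a).
\end{equation}
We put $D^2_{\pi^*}:=\E_{\pi^*}[D^2]$ and assume that it is finite.
\end{definition}

\begin{remark}
Property \eqref{eq:D} is exactly what \cite{wu} uses of the quantity $D_\F((s,a);\piref)$. The bias in their definition must be read as common to all actions: minimizing over it separately at each $(s,a)$ would give $D_\F\equiv0$. Our upper bound holds for every $D$ satisfying \eqref{eq:D}. In the lower bound, $D$ is the smallest function that works with the bias chosen in \cite{wu}, namely the $\piref$-mean of $r-r'$.
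\end{remark}

\begin{definition}[Covering number]
$\N$ is the least number of sup-norm balls of radius $\tau$, centered in $\F$, that cover $\F$.
\end{definition}

\subsection{Privacy in Human Feedback}

A label randomizer with output laws $Q_1,Q_{-1}$ is $\epsilon$-LDP if $Q_y\le e^\epsilon Q_{-y}$ for both $y$. Randomized response reports $z=y$ with probability $\alpha$ and $z=-y$ otherwise. Put $\rho:=2\alpha-1$. Given $X$, the report $z$ then has probability $p(z\Delta_{r^*}(X))$, where
\[
p(x):=1-\alpha+\rho\,\sigma(x),\qquad p(-x)=1-p(x).
\]
Let $K_x:=1/\sigma'(x)=e^x+2+e^{-x}$. Since $p(1-p)=\rho^2\sigma'+\alpha(1-\alpha)$, the inverse Fisher information of one report is
\begin{equation}\label{eq:kappa}
\kappa_x:=\frac{p(x)(1-p(x))}{p'(x)^2}=K_x+\frac{\alpha(1-\alpha)}{\rho^2}K_x^2 ,
\end{equation}
which increases with $|x|$. From $\max\{4,e^B\}\le K_B\le4e^B$, $\ e^{-\epsilon}/4\le\alpha(1-\alpha)\le e^{-\epsilon}$ and $\rho^2+4\alpha(1-\alpha)=1$, we get
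\begin{equation}\label{eq:size}
\max\{e^B,\tfrac14e^{2B-\epsilon}\}\le\rho^2\kappa_B\le16\,(e^B+e^{2B-\epsilon}).
\end{equation}

\section{OFFLINE PRIVATE KL-REGULARIZED RLHF WITH PESSIMISM}\label{sec:offline}

\subsection{Algorithm and Upper Bound}

Given reports $(X_i,z_i)_{i\le n}$ and a confidence parameter $\eta>0$, the algorithm PPKL-RLHF of \cite{wu} has three steps.
\begin{enumerate}
\item Compute the private MLE $\bar r\in\arg\max_{r\in\F}\prod_{i=1}^n p(z_i\Delta_r(X_i))$.
\item Subtract the bonus: $\hat r:=\bar r-\sqrt\eta\,D$.
\item Return $\hat\pi:=\pi_{\hat r}$.
\end{enumerate}

\begin{theorem}[Offline upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\epsilon,\beta,\tau>0$ and $\delta\in(0,1)$, and take any
\[
\eta\ \ge\ 6\kappa_B\left(\frac{\log(\N/\delta)}{n}+2\tau\right).
\]
Then, with probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le\min\Big\{4\beta D_{\pi^*}^2\,\eta,\ \ 2\sqrt{D_{\pi^*}^2\,\eta}\Big\}.
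\]
\end{theorem}

\noindent\textbf{Proof sketch:}
The square root of the likelihood ratio of $r$ to $r^*$ has mean at most $e^{-nV(r-r^*)/(6\kappa_B)}$. Markov's inequality therefore gives $V(\bar r-r^*)\le\eta$. So, up to a bias, $\hat r$ underestimates $r^*$ by some $u\in[0,2\sqrt\eta D]$. An action then loses at most a fraction $\beta u$ of its probability under $\pi^*$, and each unit of lost probability costs at most $u$. The full proof is in Appendix~\ref{app:upper}.

\medskip
The upper estimate in \eqref{eq:size} turns this into the published statement.

\begin{corollary}[The bound of Wu et al.]\label{cor:source}
Use the bonus of \cite{wu}, that is, $\eta=c\,e^B\rho^{-2}(\log(\N/\delta)/n+\tau)$, with $c\ge192(1+e^{B-\epsilon})$. Then \eqref{eq:source} holds with implied constant $4c$. For example, $c=720$ works whenever $B\le\epsilon+1$. For any fixed $B$, one value of $c$ works for all $\epsilon>0$.
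\end{corollary}

\begin{remark}[Comparison with prior proofs]
Three choices shorten the argument.
\begin{itemize}
\item We average over the queries as well as the labels, so the population error appears in the exponent at once. No martingale, in-sample bound or Freedman inequality is needed. Unlike a proof built on \cite{weng}, ours does not pass through total variation.
\item We pick the representatives of the cover among the rewards with large error. No squared error has to be transferred to or from the net, and $\tau$ need not be small.
\item We compare $\hat\pi$ with $\pi^*$ pointwise, as in \cite{hao}. This replaces the interpolation and the moment inequality of \cite{zhao-off}.
\end{itemize}
\end{remark}

\subsection{Lower Bound Analysis}

The same quantity $\kappa$ governs the lower bound. Write $t_+:=\max\{t,0\}$ and $C^{\pi^*}:=\sup_{s,a}\pi^*(a\mid s)/\piref(a\mid s)$.

\begin{theorem}[Offline lower bound]\label{thm:lower}
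Let $S\ge1$ be an integer, let $C\ge2$, and put $x:=\beta^{-1}\log(C-1)$. Suppose that $h>0$ satisfies
\[
x+h\le B\qquad\text{and}\qquad 8nh^2\le SC\,\kappa_{(x-h)_+}.
\]
Then there are $d_0$, $\piref$ and a class $\F$ of $2^S$ rewards, each with $C^{\pi^*}\le C$ and $D^2_{\pi^*}\le SC$, with the following property. For every $\epsilon$-LDP label randomizer and every learner, some $r^*\in\F$ has
\[
\PP\Big(\Sub(\hat\pi)\ge\tfrac1{96}\min\{\beta h^2,h\}\Big)\ge\tfrac17 .
\]
\end{theorem}

\noindent\textbf{Proof sketch:}
Each of $S$ prompts has two actions, with reward gap $x+h$ or $x-h$. The affinity formula from the upper bound shows that the learner often gets the sign wrong, and \eqref{eq:gibbs} gives the cost of each mistake. See Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:lower}
(a) If $2\le C\le e^{\beta B/2}+1$ and $n\ge4SC/(B(e^\epsilon-1))^2$, the minimax expected gap over instances with $|\F|=2^S$ and $C^{\pi^*}\le C$ is
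\[
\Omega\left(\min\left\{\frac{\beta CS}{(e^\epsilon-1)^2n},\ \frac{\sqrt{CS}}{(e^\epsilon-1)\sqrt n}\right\}\right).
\]
(b) For all $\beta,B,\epsilon>0$ and all large $n$, there is an instance with $|\F|=2$ on which every learner, for some $r^*\in\F$, has $\Sub(\hat\pi)\ge\beta D_{\pi^*}^2\kappa_B/(6144\,n)$ with probability at least $1/7$.
\end{corollary}

\begin{remark}[Comparison with the published bounds]
Part (a) is \cite[Theorem 4.5]{wu}; the condition on $n$ is implicit in the construction there. Part (b), with $\delta=1/8$ and $\tau\le1/n$, shows that $\kappa_B$ in Theorem~\ref{thm:upper} cannot be lowered by more than an absolute constant. By \eqref{eq:size}, the bound \eqref{eq:source} thus cannot hold with an absolute constant as $B-\epsilon\to\infty$. The discrepancy comes from Step 1 of the proof of \cite[Lemma B.1]{wu}, where a lower bound on $\sigma'$ is applied to a squared difference without being squared. We do not claim that the product $D^2_{\pi^*}\log\N$ is optimal for large classes.
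\end{remark}

\section{ONLINE PRIVATE KL-REGULARIZED RLHF WITH OPTIMISM}\label{sec:online}

The policy comparison used offline covers optimism as well. Let $\F$ be finite and put
\[
m:=2p-1,\qquad M:=\max\{1,2B\},\qquad \Gamma^2:=4K_B^2\rho^{-2}\log(2|\F|T/\delta).
\]
Fix $0<\lambda\le\Gamma^2/2$. The algorithm POKL-RLHF of \cite{wu} starts from $\pi_1^1=\pi_1^2=\piref$. In round $t$ it draws $s_t\sim d_0$ and $a_t^j\sim\pi_t^j(\cdot\mid s_t)$ for $j=1,2$, and receives the private report $z_t$ on $X_t=(s_t,a_t^1,a_t^2)$. With $\|f\|_t^2:=\sum_{i\le t}\Delta_f(X_i)^2$, it then sets
\begin{gather*}
\bar r_t\in\arg\min_{r\in\F}\sum_{i\le t}\big(m(\Delta_r(X_i))-z_i\big)^2,\qquad
\F_t:=\{r\in\F:\lambda+\|r-\bar r_t\|_t^2\le\Gamma^2\},\\
\pi^1_{t+1}:=\pi_{\bar r_t},\qquad
U_t(s,a):=\max_{r,r'\in\F_t}\frac{\big|(r-r')(s,a)-\E_{a'\sim\pi^1_{t+1}(\cdot\mid s)}(r-r')(s,a')\big|}{\sqrt{\lambda+\|r-r'\|_t^2}},\\
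b_t:=\min\{M,\Gamma U_t\},\qquad \pi^2_{t+1}:=\pi_{\bar r_t+b_t}.
\end{gather*}
The pair eluder dimension $d_\F$ is the supremum, over all histories, of $\sum_{t<T}\min\{1,U_t(s_{t+1},a^2_{t+1})^2\}$.

\begin{theorem}[Regret bound]\label{thm:online}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\Sub(\pi_t^2)\le\beta\Gamma^2(8d_\F+1)
=O\left(\frac{\beta(d_\F+1)e^{2B}}{(2\alpha-1)^2}\log\frac{2|\F|T}{\delta}\right).
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 5.2]{wu} with three adjustments, and we make no claim about the unadjusted statement. The bonus is capped at $M$ instead of $1$, because it has to dominate the reward error. In $d_\F$, the uncertainty of an action is measured just before the action is played, which is how their proof uses it. The term $+1$ pays for the first round and for passing from realized to expected bonuses.
\end{remark}

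\section{CONCLUSION}

The fast offline rate for private KL-regularized RLHF follows from one affinity computation, one use of Markov's inequality and one comparison of Gibbs policies. Privacy and the reward range enter only through the Fisher information of a single report. This gives the factor $(e^B+e^{2B-\epsilon})/(2\alpha-1)^2$, which is optimal up to an absolute constant.

\appendix
\section*{Appendix}
\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Affinity of two reports]\label{lem:aff}
Write $p=\sin^2\theta$ with $\theta\in(0,\pi/2)$. Then $\theta'(x)=1/(2\sqrt{\kappa_x})$, and for $x,x'\in[-B,B]$,
\[
\sum_{z=\pm1}\sqrt{p(zx)\,p(zx')}=\cos\big(\theta(x)-\theta(x')\big)\le1-\frac{(x-x')^2}{12\kappa_B}.
\]
\end{lemma}
\begin{proof}
Differentiating $p=\sin^2\theta$ gives $p'=2\sqrt{p(1-p)}\,\theta'$, which is the formula for $\theta'$. The sum equals $\sin\theta(x)\sin\theta(x')+\cos\theta(x)\cos\theta(x')$, which is the stated cosine. Finally, $\theta'\ge1/(2\sqrt{\kappa_B})$ on $[-B,B]$, and $\cos t\le1-t^2/3$ for $|t|\le2$.
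\end{proof}

\begin{lemma}[Ordered rewards]\label{lem:gibbs}
Let $f$ be a bounded reward and let $g=f-u$, where $u\ge0$ and $\E_{\pi_f}u<\infty$. Then both $J_f(\pi_f)-J_f(\pi_g)$ and $J_g(\pi_g)-J_g(\pi_f)$ are at most $\E_{\pi_f}\min\{\beta u^2,u\}$.
\end{lemma}
\begin{proof}
It suffices to treat a single prompt and then average. Since $Z_g\le Z_f$, we have $\pi_g\ge\pi_fe^{-\beta u}$. Both gaps are nonnegative by \eqref{eq:gibbs}. In their sum the KL penalties cancel, leaving
\[
\E_{\pi_f}u-\E_{\pi_g}u\le\E_{\pi_f}\big[u(1-e^{-\beta u})\big]\le\E_{\pi_f}\min\{\beta u^2,u\}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:offline}}

\subsection{Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: The reward.}
Call $r\in\F$ \emph{bad} if $V(r-r^*)>\eta$, and put
\[
\Lambda(r):=\prod_{i=1}^n\sqrt{\frac{p(z_i\Delta_r(X_i))}{p(z_i\Delta_{r^*}(X_i))}}.
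\]
Given $X_i$, the mean of the $i$-th factor is the sum in Lemma~\ref{lem:aff} with $x=\Delta_r(X_i)$ and $x'=\Delta_{r^*}(X_i)$. By independence and \eqref{eq:V}, every bad $r$ satisfies
\[
\E\Lambda(r)\le\Big(1-\frac{V(r-r^*)}{6\kappa_B}\Big)^n\le e^{-n\eta/(6\kappa_B)}\le\frac{\delta\,e^{-2n\tau}}{\N}.
\]
Cover $\F$ by $\N$ balls of radius $\tau$. In each ball that contains a bad reward, fix one bad reward as its representative. This choice does not depend on the data. By Markov's inequality and a union bound, with probability at least $1-\delta$ every representative $r'$ has $\Lambda(r')<e^{-2n\tau}$.

Suppose this event holds. Every bad $r$ is within $2\tau$ of some representative $r'$, so $|\Delta_r-\Delta_{r'}|\le4\tau$. The function $\log p$ is $1$-Lipschitz, because $0<p'\le\rho\sigma\le p$. Hence
\[
\Lambda(r)\le e^{2n\tau}\Lambda(r')<1=\Lambda(r^*).
\]
The MLE maximizes $\Lambda$ over $\F$, so it is not bad: $V(\bar r-r^*)\le\eta$.

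\smallskip
\noindent\textbf{Step 2: The policy.}
By \eqref{eq:D}, some bias $b$ satisfies $|\bar r-r^*-b|\le\sqrt\eta\,D$. Thus $u:=r^*-(\hat r-b)$ satisfies $0\le u\le2\sqrt\eta\,D$. Since $\hat\pi=\pi_{\hat r-b}$, Lemma~\ref{lem:gibbs} with $f=r^*$ gives
\[
\Sub(\hat\pi)\le\E_{\pi^*}\min\{4\beta\eta D^2,\,2\sqrt\eta\,D\}\le\min\Big\{4\beta D^2_{\pi^*}\eta,\ 2\sqrt{D^2_{\pi^*}\eta}\Big\}.\qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every $\epsilon$-LDP label randomizer is a post-processing of randomized response \cite{kov}. Indeed, $R_z:=(\alpha Q_z-(1-\alpha)Q_{-z})/\rho$ is a probability measure, and $Q_y=\alpha R_y+(1-\alpha)R_{-y}$. So it suffices to treat randomized response with a randomized learner.

\smallskip
\noindent\textbf{Step 1: The instance.}
Let $d_0$ be uniform on $\{1,\dots,S\}$, let $\mathcal A=\{1,2\}$, and let $\piref(1\mid s)=1/C$. For $v\in\{-1,1\}^S$ put
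\[
r_v(s,1)=\tfrac12(B+x+v_sh),\qquad r_v(s,2)=\tfrac12(B-x-v_sh).
\]
These rewards lie in $[0,B]$, and $\pi_{r_v}(1\mid s)=\sigma(\beta v_sh)$. Both actions have reference probability at least $1/C$, so $C^{\pi^*}\le C$. Every pair $(s,a)$ has probability at least $1/(SC)$, so $D^2\le SC$.

\smallskip
\noindent\textbf{Step 2: Mistakes are frequent.}
Let $v,v'$ differ only at $s$. Their label laws differ only on queries that have prompt $s$ and two distinct actions. Such queries have probability at most $2/(SC)$. On them, Lemma~\ref{lem:aff} gives the affinity
\[
\cos\big(\theta(x+h)-\theta(x-h)\big)\ge1-\frac{h^2}{2\kappa_{(x-h)_+}}.
\]
So one sample has affinity at least $1-1/(8n)$, and $n$ samples have affinity $A\ge7/8$. By Cauchy--Schwarz, the total variation distance between the two data laws is at most $\sqrt{1-A^2}<1/2$.

Set $\hat v_s=1$ if $\hat\pi(1\mid s)\ge1/2$, and $\hat v_s=-1$ otherwise. For uniformly random $v$ it follows that $\PP(\hat v_s\ne v_s)\ge1/4$. The fraction $W\in[0,1]$ of wrong signs thus has $\E W\ge1/4$, which forces $\PP(W\ge1/8)\ge1/7$. The last inequality then holds for some fixed $v$.

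\smallskip
\noindent\textbf{Step 3: Mistakes are costly.}
At a prompt with the wrong sign, $1/2$ lies between $\hat\pi(1\mid s)$ and $\sigma(\beta v_sh)$. By \eqref{eq:gibbs}, the gap at that prompt is at least
\[
\beta^{-1}\KL\big(\mathrm{Bern}(\tfrac12)\,\|\,\mathrm{Bern}(\sigma(\beta h))\big)=\beta^{-1}\log\cosh(\beta h/2)\ge\tfrac1{12}\min\{\beta h^2,h\}.
\]
The inequality follows by integrating $\tanh t\ge\frac34\min\{t,1\}$. Multiplying by $W\ge1/8$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
(a) Take $h=\sqrt{SC/n}/(e^\epsilon-1)$. Then $x,h\le B/2$ and $\kappa_{(x-h)_+}\ge\kappa_0=4/\rho^2\ge16/(e^\epsilon-1)^2$, so Theorem~\ref{thm:lower} applies.

(b) Take $S=1$, $x=(B-\frac12)_+$, $C=1+e^{\beta x}$ and $h^2=C\kappa_B/(64n)$. Let $n$ be so large that $h\le\min\{B,\frac12,\beta^{-1}\}$. Then $x+h\le B$ and $(x-h)_+\ge B-1$. Since $t\mapsto\log K_t$ is $1$-Lipschitz, \eqref{eq:kappa} gives $\kappa_{(x-h)_+}\ge e^{-2}\kappa_B\ge\kappa_B/8$. Theorem~\ref{thm:lower} now gives the gap $\beta h^2/96=\beta C\kappa_B/(6144\,n)$, and $C\ge D^2_{\pi^*}$.
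\end{proof}

\section{Proofs of Section~\ref{sec:online}}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We follow the plan of \cite{zhao-on,wu}, with Lemma~\ref{lem:gibbs} in place of their objective decomposition.

\smallskip
\noindent\textbf{Step 1: The reward.}
For $r\in\F$ put $w_i=m(\Delta_r(X_i))-m(\Delta_{r^*}(X_i))$ and $\xi_i=z_i-m(\Delta_{r^*}(X_i))$. Given the past and $X_i$, the variable $\xi_i$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, $e^{w_i\xi_i/2-w_i^2/8}$ has conditional mean at most $1$. Markov's inequality and a union bound then show that, with probability at least $1-\delta/2$,
\[
\sum_{i\le t}\big(w_i\xi_i/2-w_i^2/8\big)\le\log(2|\F|T/\delta)\qquad\text{for all }r\in\F,\ t\le T.
\]
For $r=\bar r_t$, the least squares property gives $\sum_{i\le t} w_i^2\le2\sum_{i\le t} w_i\xi_i$, so the left side is at least $\sum_{i\le t} w_i^2/8$. Since $m'\ge2\rho/K_B$ on $[-B,B]$, we obtain $\|\bar r_t-r^*\|_t^2\le\Gamma^2/2$. Thus $r^*$ and $\bar r_t$ both lie in $\F_t$.

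\smallskip
\noindent\textbf{Step 2: The policy.}
Let $c_t(s)$ be the mean of $r^*-\bar r_t$ under $\pi^1_{t+1}(\cdot\mid s)$. By Step 1, $|r^*-\bar r_t-c_t|\le\min\{2B,\Gamma U_t\}\le b_t$. Apply Lemma~\ref{lem:gibbs} with $f=\bar r_t+b_t+c_t$ and $g=r^*$, so that $0\le u\le2b_t$. This gives
\[
\Sub(\pi^2_{t+1})\le4\beta\,\E_{\pi^2_{t+1}}[b_t^2].
\]
With $f=r^*$ and $g=0$, the same lemma gives $\Sub(\pi_1^2)\le\beta B^2$.

\smallskip
\noindent\textbf{Step 3: The sum.}
Let $Y_t=b_t(s_{t+1},a^2_{t+1})^2/M^2\in[0,1]$, and let $\mu_t$ be its mean given the first $t$ rounds. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $e^{\mu_t/2-Y_t}$ has conditional mean at most $1$. Hence, with probability at least $1-\delta/2$,
\[
\sum_{t<T}\mu_t\le2\sum_{t<T}Y_t+2\log(2/\delta).
\]
From $K_B\ge4+B^2\ge2M$ we get $\Gamma^2\ge16M^2\log(2/\delta)\ge M^2$, and therefore $M^2\sum_{t<T}Y_t\le\Gamma^2d_\F$. On the intersection of the two events,
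\[
\sum_{t=1}^T\Sub(\pi^2_t)\le\beta B^2+4\beta M^2\sum_{t<T}\mu_t
\le\beta\big(B^2+8\Gamma^2d_\F+8M^2\log(2/\delta)\big)\le\beta\Gamma^2(8d_\F+1).\qedhere
\]
\end{proof}

\end{document}
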